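\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Gradient-Flow Analysis of Spontaneous-Ordering Platoons
Driven by Guiding Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof, with one necessary correction, of the platoon
theorem of Hu, Zhang, Yao, Ding and Cao for their distributed
guiding-vector-field (DGVF) algorithm. The hypotheses are theirs. Those that
matter are initially separated virtual coordinates, a path parametrization with
bounded derivative, and exponentially vanishing estimation errors. We write the
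closed loop as a perturbed gradient flow and show that the gradient tends to
zero. For every repulsion function admitted by the algorithm, the robots then
converge to the path, their parametric speeds converge to a common nonzero
value, and their virtual coordinates stay more than the safe radius apart. All
limit points of the gaps between consecutive virtual coordinates lie strictly
between the safe and sensing radii. The gaps converge if the repulsion is
nonincreasing, as it is in the original experiments. The correction concerns
only this last point: the original statement takes the existence of the limits
for granted, and a six-robot example shows that it can fail for nonmonotone
repulsion.
\end{abstract}

\begin{IEEEkeywords}
Multi-robot systems, guiding vector fields, platoons, gradient flows
\end{IEEEkeywords}

\section{Introduction}
A team of robots that travels along a common path has to reach the path and to
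share it. Guiding vector fields (GVFs) address the first task. When the path
parameter is treated as an extra, virtual coordinate, they do so globally, even
for closed or self-intersecting paths \cite{yao2021singularity}. The second task
can then be handled by coupling the virtual coordinates, as was done in
\cite{yao2021distributed} for a prescribed ordering of the robots.

Hu, Zhang, Yao, Ding and Cao \cite{hu2023} dispensed with the prescribed
ordering. Their distributed GVF (DGVF) algorithm attracts every virtual
coordinate to a moving target and separates nearby coordinates by a repulsion of
the type used in \cite{chen2019}. Their main result, \cite[Theorem~1]{hu2023},
states that a \emph{spontaneous-ordering} platoon emerges. Its proof expands the
derivative of a Lyapunov function term by term, bounds the derivative of the
resulting dissipation rate in order to apply Barbalat's lemma, and excludes large
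gaps in three cases. The later extensions to surfaces \cite{hu2024} and manifolds
\cite{hu2025} are organized in the same stages, and we know of no other proof.

Three steps of that argument also use more than the stated hypotheses. The
Lyapunov function is infinite at a collision only if the repulsion is not
integrable. The dissipation rate cannot in general be differentiated when the
repulsion is merely continuous. Finally, equal limiting speeds do not force the
gaps to converge.

We give a shorter proof that needs none of these steps. Under the hypotheses of
\cite{hu2023}, recalled below as C1--C5, the contributions are the following.
\begin{enumerate}
\item We write the closed loop as $\dot q=D(w-D\T\nabla V)$, where $w$ collects
the estimation errors. The Lyapunov computation then takes one line, and the
asymptotic claims are read off from $\nabla V\to0$.
\item We prove the theorem for every admissible repulsion function, with the
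bounds on the limiting gaps holding for all their limit points. For nonincreasing
repulsion we prove that the limits exist, which gives the theorem exactly as
written.
\item We construct an admissible nonmonotone repulsion for which a gap has no
limit. Hence the reading in terms of limit points cannot be avoided in general.
\end{enumerate}

Several ingredients are borrowed. The matrix $D$ and, up to the counting of pairs,
the function $V$ come from \cite{hu2023}, and our upper bound on the gaps condenses
the force-balance argument given there. For a single robot, the factorization of
the error dynamics through a Gram matrix is standard in the GVF literature
\cite{yao2020path,yao2021singularity}. Our observation is that the attraction and
repulsion terms fit into the same factorization. Lower bounds on gaps that do not
rely on an infinite potential are known for particles on a line; see
\cite[Theorem~2.7]{vanmeurs2023} for monotone convex forces on finite time
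intervals. Our bound uses the parabola $k(N-k)$, the classical barrier for the
discrete Laplacian. It is also classical that bounded gradient trajectories need
not converge \cite{absil2005}. Our example realizes this behavior within the DGVF
dynamics.

Section~II recalls the model and formulates the problem. Section~III contains the
complete proof. Section~IV presents the example, which is verified in the
Appendix and is not used in the proof. Section~V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $I_n$ for the identity matrix and
$\mathbb Z_i^j$ for the integers from $i$ to $j$. Equation numbers of
\cite{hu2023} refer to its arXiv version.

\section{Preliminaries}

\subsection{Multi-Robot Path Navigation}
The robots $i\in\mathcal V=\{1,\dots,N\}$ move in $\mathbb R^n$ according to
\begin{equation}\label{eq:robot}
\dot x_i=u_i+d_i,
\end{equation}
with inputs $u_i$ and disturbances $d_i$. The desired path is the image of a
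$\mathcal C^2$ map $f:\mathbb R\to\mathbb R^n$. Robot $i$ carries a virtual
coordinate $\omega_i\in\mathbb R$, and we put
\[
\Phi_i:=x_i-f(\omega_i),\qquad F_i:=f'(\omega_i).
\]
Its distance from the path is at most $\|\Phi_i\|$.

\subsection{The DGVF Algorithm}
Fix a safe radius $r>0$ and a sensing radius $R>r$. A repulsion function is
\emph{admissible} if it is a continuous map $\alpha:(r,\infty)\to[0,\infty)$ with
\begin{equation}\label{eq:alpha}
\lim_{s\to r^+}\alpha(s)=\infty,\qquad \alpha(s)=0\ \text{ for }s\ge R.
\end{equation}
This is the class allowed in \cite[Eq.~(18)]{hu2023}. The experiments and
simulations of that paper use the nonincreasing function
\begin{equation}\label{eq:standard}
\alpha(s)=\max\Big\{\frac1{s-r}-\frac1{R-r},\,0\Big\}.
\end{equation}

Let $\sigma:=(-1)^n$, and let the target coordinate $\omega^*$ satisfy
$\dot\omega^*=\sigma$. The algorithm of \cite{hu2023} is
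\begin{equation}\label{eq:dgvf}
\begin{aligned}
u_i&=\sigma F_i-K_i\Phi_i-\widehat d_i,\\
\dot\omega_i&=\sigma+F_i\T K_i\Phi_i-c_i(\omega_i-\widehat\omega_i)+\eta_i,\\
\eta_i&=\sum_{k\ne i}\alpha(|\omega_i-\omega_k|)\sgn(\omega_i-\omega_k).
\end{aligned}
\end{equation}
Here $K_i$ is a diagonal matrix with positive diagonal entries, $c_i>0$, and
$\widehat\omega_i,\widehat d_i$ are estimates of $\omega^*,d_i$. By
\eqref{eq:alpha}, only neighbors with $|\omega_i-\omega_k|<R$ contribute to
$\eta_i$, so time-varying neighbor sets need no separate treatment. The term
$\widehat d_i$ is printed with a plus sign in \cite[Eq.~(15)]{hu2023}. We use the
sign that compensates $d_i$, as the analysis there assumes.

\subsection{Spontaneous-Ordering Platoon}
\begin{definition}[{\cite[Definition~2]{hu2023}}]\label{def:platoon}
The robots form a \emph{spontaneous-ordering platoon} if
\begin{enumerate}
\item $\Phi_i(t)\to0$ for all $i\in\mathcal V$;
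\item all the $\dot\omega_i(t)$ converge to the same nonzero number;
\item $r<\lim_{t\to\infty}g_k(t)<R$ for all $k\in\mathbb Z_1^{N-1}$;
\item $|\omega_i(t)-\omega_k(t)|>r$ for all $t\ge0$ and $i\ne k$.
\end{enumerate}
Here $g_k:=\omega_{s[k+1]}-\omega_{s[k]}$, and $s[1],\dots,s[N]$ lists the robots
in the eventual increasing order of their virtual coordinates.
\end{definition}

Claim~3) says both that the gaps converge and that
\begin{equation}\label{eq:gaps}
r<\liminf_{t\to\infty}g_k(t)\le\limsup_{t\to\infty}g_k(t)<R .
\end{equation}
We keep these two assertions apart.

\subsection{Problem Formulation}
The hypotheses of \cite[Theorem~1]{hu2023} are as follows.
\begin{itemize}
\item[{\bf C1}:] $x_i(0)\ne x_k(0)$ and $|\omega_i(0)-\omega_k(0)|>r$ for $i\ne k$.
\item[{\bf C2}:] $f'$ and $f''$ are bounded.
\item[{\bf C3}:] Each $\widehat\omega_i-\omega^*$ decays exponentially.
\item[{\bf C4}:] The path is longer than $\int_0^{NR}\|f'(s)\|\,ds$.
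\item[{\bf C5}:] $d_i$ and $\dot d_i$ are bounded. The observer error
$d_i-\widehat d_i$ is bounded and vanishes in finite time or exponentially.
\end{itemize}
The second sentence of C5 is the standing assumption on the observer in
\cite[Remark~4 and Eq.~(33)]{hu2023}.

{\bf Problem 1}: Under C1--C5, establish the claims of
Definition~\ref{def:platoon} for the system \eqref{eq:robot}, \eqref{eq:dgvf}.

The estimation errors are regarded as measurable functions of time. Solutions are
locally absolutely continuous, and they need not be unique. Our results hold for
every maximal solution. We use two textbook facts.
\begin{itemize}
\item \emph{Existence and continuation} \cite[Section~I.5]{hale1980}. Let a vector
field on an open set be continuous in the state, measurable in time, and bounded
on compact sets of states uniformly in time. Then maximal solutions exist, and one
that stays in a compact subset is defined for all $t\ge0$.
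\item \emph{Barbalat's lemma} \cite[Lemma~8.2]{khalil2002}. A uniformly continuous
integrable function on $[0,\infty)$ tends to zero.
\end{itemize}

\section{Main Technical Results}
Label the robots so that $\omega_1(0)<\dots<\omega_N(0)$. Put
$y_i:=\omega_i-\omega^*$, $g_k:=y_{k+1}-y_k$, and
\[
q_i:=\begin{bmatrix}\Phi_i\\ y_i\end{bmatrix},\
w_i:=\begin{bmatrix}d_i-\widehat d_i\\ c_i(\widehat\omega_i-\omega^*)\end{bmatrix},\
D_i:=\begin{bmatrix}I_n&-F_i\\0&1\end{bmatrix}.
\]
Stack these into vectors $q,w$ and a block-diagonal matrix $D$. By C2, both $D$
and $D^{-1}$ are bounded, since inverting $D_i$ only changes the sign of $F_i$. By
C3 and C5, $w$ is bounded, is square integrable and tends to zero. By C1, $q(0)$
lies in the open convex set
\[
\mathcal Q:=\{q\mid g_k>r\text{ for all }k\in\mathbb Z_1^{N-1}\}.
\]
On $\mathcal Q$, consider the nonnegative $\mathcal C^1$ function
\begin{equation}\label{eq:V}
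V(q):=\frac12\sum_i\big(\Phi_i\T K_i\Phi_i+c_iy_i^2\big)
+\sum_{i<k}\int_{y_k-y_i}^{\infty}\!\alpha(s)\,ds .
\end{equation}
Its gradient has the blocks
\begin{equation}\label{eq:grad}
\nabla_{q_i}V=\begin{bmatrix}K_i\Phi_i\\ c_iy_i-\eta_i\end{bmatrix},
\end{equation}
so \eqref{eq:robot} and \eqref{eq:dgvf} say precisely that
\[
\begin{bmatrix}\dot x_i-\sigma F_i\\ \dot\omega_i-\sigma\end{bmatrix}
=w_i-D_i\T\nabla_{q_i}V .
\]
Multiplication by $D_i$ turns the left side into $\dot q_i$. The closed loop is
therefore the perturbed gradient flow
\begin{equation}\label{eq:flow}
\dot q=D\big(w-D\T\nabla V(q)\big).
\end{equation}

The proof has three steps, in each of which C1--C5 hold and $\alpha$ is
admissible. Step~1 confines $q$ to a compact set. Step~2 shows that
$\nabla V\to0$. Step~3 locates the zeros of $\nabla V$.

\begin{lemma}\label{lem:compact}
The solution $q(t)$ exists for all $t\ge0$ and stays in a compact subset of
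$\mathcal Q$.
\end{lemma}

\begin{proof}
Let $[0,T)$ be its maximal interval of existence in $\mathcal Q$, and put
$\xi:=D\T\nabla V$. By \eqref{eq:flow},
\begin{equation}\label{eq:dV}
\dot V=\xi\T(w-\xi)\le\tfrac12\|w\|^2-\tfrac12\|\xi\|^2 .
\end{equation}
Since $V\ge0$ and $w$ is square integrable, integration shows that on $[0,T)$ the
signal $\xi$ is square integrable and $V$ is bounded. By \eqref{eq:V}, $q$ is
bounded.

It remains to keep the gaps away from $r$. Put $a_k:=\alpha(g_k)$ and
$a_0=a_N:=0$. Nonconsecutive virtual coordinates are more than $2r$ apart, and
$\alpha$ is bounded on $[2r,\infty)$. Hence, by \eqref{eq:dgvf}, $\dot y_i$ equals
$a_{i-1}-a_i$ plus a bounded term, and for some constant $B>0$,
\begin{equation}\label{eq:dg}
\dot g_k\ge2a_k-a_{k-1}-a_{k+1}-B\quad\text{on }[0,T).
\end{equation}
Choose $\lambda>B/2$ such that $\alpha<\lambda$ on $[\min_kg_k(0),\infty)$, and put
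$\ell_k:=\lambda k(N-k)$ for $k\in\mathbb Z_0^N$. For $k\in\mathbb Z_1^{N-1}$, let
$\rho_k$ be the largest solution of $\alpha(\rho)=\ell_k$, which exists by
\eqref{eq:alpha}. Then $r<\rho_k<g_k(0)$, and $\alpha\le\ell_k$ on
$[\rho_k,\infty)$.

Suppose there is a first time at which some $g_k$ equals $\rho_k$. At that time
$a_k=\ell_k$ and $a_{k\pm1}\le\ell_{k\pm1}$, so the right side of \eqref{eq:dg} is
at least
\[
2\ell_k-\ell_{k-1}-\ell_{k+1}-B=2\lambda-B>0 .
\]
By continuity, $g_k$ is increasing just before that time, so it cannot reach
$\rho_k$ from above. Thus $g_k>\rho_k$ on $[0,T)$ for every $k$. Hence $q$ stays in
a compact subset of $\mathcal Q$, and $T=\infty$.
\end{proof}

\begin{remark}\label{rem:barrier}
If $\int_r^R\alpha=\infty$, as for \eqref{eq:standard}, the sublevel sets of $V$ are
compact and the first paragraph already proves the lemma. This is the case covered
by the energy argument of \cite{hu2023}. The other two paragraphs are needed only
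for integrable singularities such as $(s-r)^{-1/2}$.
\end{remark}

\begin{lemma}\label{lem:grad}
As $t\to\infty$, $\nabla V(q(t))\to0$. Consequently $\Phi_i\to0$ and
$\dot\omega_i\to\sigma$ for all $i\in\mathcal V$.
\end{lemma}

\begin{proof}
The signal $\nabla V=(D\T)^{-1}\xi$ is square integrable because $\xi$ is. On the
compact set of Lemma~\ref{lem:compact}, $\nabla V$ is bounded and uniformly
continuous, and $\dot q$ is bounded by \eqref{eq:flow}. So $\|\nabla V(q(t))\|^2$ is
uniformly continuous in $t$, and it tends to zero by Barbalat's lemma. Now
\eqref{eq:grad} gives $\Phi_i\to0$, and \eqref{eq:flow} gives
$\dot\omega_i-\sigma=\dot y_i\to0$.
\end{proof}

\begin{lemma}\label{lem:gaps}
The gaps satisfy \eqref{eq:gaps}. If $\alpha$ is nonincreasing, then $q(t)$
converges.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:compact} and \ref{lem:grad}, every limit point of $q(t)$ lies in
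$\mathcal Q$ and is a zero of $\nabla V$. At such a point, $c_iy_i=\eta_i$ for all
$i$. If $g_k\ge R$ there, no repulsion acts across the $k$-th gap, so
$\eta_k\ge0\ge\eta_{k+1}$. This gives $y_k\ge0\ge y_{k+1}$, contradicting $g_k>0$.
Hence $r<g_k<R$ at every limit point, and \eqref{eq:gaps} follows by compactness.

If $\alpha$ is nonincreasing, each integral in \eqref{eq:V} is a convex function of
$q$. Then $V$ is strictly convex on $\mathcal Q$, and $\nabla V$ has at most one
zero. So $q(t)$ has a single limit point and converges to it.
\end{proof}

\begin{theorem}\label{thm:main}
Let C1--C5 hold and let $\alpha$ be admissible. Every maximal solution of
\eqref{eq:robot}, \eqref{eq:dgvf} is defined for all $t\ge0$ and satisfies
Claims~1), 2) and 4) of Definition~\ref{def:platoon}, together with
\eqref{eq:gaps}. Thus Claim~3) holds whenever the limits in it exist. They exist
if $\alpha$ is nonincreasing, and in particular for \eqref{eq:standard}.
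\end{theorem}

\begin{proof}
Lemma~\ref{lem:compact} gives global existence and Claim~4), and shows that
$s[k]=k$. Lemma~\ref{lem:grad} gives Claims~1) and 2). Lemma~\ref{lem:gaps} gives
the rest.
\end{proof}

\begin{remark}
Inequality \eqref{eq:dV} replaces the computation in
\cite[Eqs.~(36)--(44)]{hu2023}. Barbalat's lemma is applied to a function of $q$
alone, so no derivative of $F_i$, $\alpha$ or $w$ is taken. The bound $g_k<R$ needs
no case distinction on the position of $\omega^*$. The proof does not use C4, the
condition $x_i(0)\ne x_k(0)$, or the bounds on $f''$, $d_i$ and $\dot d_i$. It also
identifies the spontaneous ordering, which is the initial ordering of the virtual
coordinates.
\end{remark}

\section{A Six-Robot Example With Oscillating Gaps}
Theorem~\ref{thm:main} contains all of \cite[Theorem~1]{hu2023} except the existence
of the limits in Claim~3) for nonmonotone $\alpha$. That assertion is false, even
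on a straight path with perfect information.

\begin{proposition}\label{prop:example}
Let $N=6$, $n=2$, $f(\omega)=[\omega,0]\T$, $K_i=I_2$, $d_i=\widehat d_i=0$ and
$\widehat\omega_i=\omega^*$. There are radii $r<R$, a common gain $c_i=c>0$, an
admissible $\alpha$, and a solution of \eqref{eq:robot}, \eqref{eq:dgvf} satisfying
C1--C5, for which a gap between consecutive virtual coordinates has no limit.
\end{proposition}

\begin{proof}
The construction is given in the Appendix.
\end{proof}

In the example, four inner robots settle at the slow rate $t^{-1/2}$. While doing
so, they leave the two outer robots with a net force of order $1/t$ whose sign keeps
changing. The outer gaps then behave like $900+\sin\ln t$. Their derivatives tend to
zero, as Claim~2) requires, but they do not converge.

\section{Conclusion}
In error coordinates, the DGVF closed loop is a perturbed gradient flow. Under
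C1--C5, this gives a short proof of path convergence, agreement of parametric
speeds, separation of virtual coordinates and the gap bounds \eqref{eq:gaps}, for
every admissible repulsion. The gaps converge when the repulsion is nonincreasing,
and they may fail to converge otherwise. The barrier in Lemma~\ref{lem:compact}
relies on the order of the real line, so integrable repulsion in the settings of
\cite{hu2024,hu2025} is not covered here.

\appendix[Proof of Proposition~\ref{prop:example}]
Take $r=1$ and $R=3000$. Place the robots on the horizontal axis, so that
$\Phi_i=[\phi_i,0]\T$. The closed loop becomes
\begin{equation}\label{eq:line}
\dot\phi_i=-\phi_i-\dot y_i,\qquad \dot y_i-\phi_i=\eta_i-cy_i .
\end{equation}
This system is autonomous, so we may start it at any time $t_0$. We first prescribe
the motion and then choose $\alpha$ and $c$ to produce it.

\emph{The motion.} Let $z:=\sin\ln t$ and
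\begin{align*}
b&:=z+\dot z, & h&:=2\dot z+\ddot z,\\
p_1&:=\sqrt{4/t+h}, & p_2&:=\sqrt{4/t}.
\end{align*}
Differentiation gives
\begin{align*}
h&=2t^{-1}\cos\ln t+O(t^{-2}),\\
\dot h&=-2t^{-2}(\cos\ln t+\sin\ln t)+O(t^{-3}).
\end{align*}
Since $2\sqrt2<4$, there is $t_0$ such that on $[t_0,\infty)$ we have $|b|<2$, and
$p_1,p_2$ lie in $(0,1)$ and decrease strictly to zero. Moreover,
$\dot p_1,\dot p_2=O(t^{-3/2})$.

Label the robots $\pm1,\pm2,\pm3$ and set
\[
y_1:=10+p_1,\quad y_2:=100+p_2,\quad y_3:=1000+b .
\]
For $j=1,2$, let $\phi_j$ solve $\dot\phi_j=-\phi_j-\dot p_j$ with $\phi_j(t_0)=0$.
Put $\phi_3:=-\dot z$, and $(y_{-j},\phi_{-j}):=-(y_j,\phi_j)$ for $j=1,2,3$. The
first equation of \eqref{eq:line} then holds for all six robots. The functions
$h_j:=\dot y_j-\phi_j$ are continuous and $h_3=h$. For $j=1,2$, the convergence
$\dot p_j\to0$ implies $\phi_j\to0$, and hence $h_j\to0$.

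\emph{The repulsion.} The distances between virtual coordinates are $2y_j$ and
$y_k\pm y_j$, with $j,k\in\mathbb Z_1^3$ and $j<k$ in the second case. Each stays
within $4$ of the corresponding number among
\[
20,\ \ 200,\ \ 2000,\ \ 100\pm10,\ \ 1000\pm10,\ \ 1000\pm100 .
\]
These nine numbers are at least $10$ apart, so a function $\beta$ can be defined
independently near each of them. For $|s|\le4$, put
\begin{gather*}
\beta(2000+s)=\beta(100\pm10+s):=0,\\
\beta(1000\pm10+s):=s^2/2,\\
\beta(1000\pm100+s):=-s^2/2 .
\end{gather*}
Put also $\beta(20)=\beta(200):=0$ and, for $t\ge t_0$,
\begin{align*}
\beta(2y_1(t))&:=h_1(t)-2b(t)p_1(t),\\
\beta(2y_2(t))&:=h_2(t)+2b(t)p_2(t).
\end{align*}
The functions $y_1,y_2$ decrease strictly and both right sides tend to zero. So
$\beta$ is well defined and continuous on $[20,2y_1(t_0)]$ and $[200,2y_2(t_0)]$.
Extend $\beta$ continuously to $[10,2010]$, and take $c>0$ so large that
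\[
\alpha(s):=cs/6+\beta(s)
\]
is positive on that interval. Finally, extend $\alpha$ to an admissible function on
$(1,\infty)$.

\emph{Verification.} Since $\sum_ky_k=0$, the linear part of $\alpha$ contributes
$\frac c6\sum_k(y_i-y_k)=cy_i$ to $\eta_i$. Therefore
\[
\eta_i-cy_i=\sum_{k\ne i}\beta(|y_i-y_k|)\sgn(y_i-y_k).
\]
For $i=1,2,3$, this sum equals, respectively,
\begin{align*}
\beta(2y_1)+\tfrac12(b+p_1)^2-\tfrac12(b-p_1)^2&=h_1,\\
\beta(2y_2)-\tfrac12(b+p_2)^2+\tfrac12(b-p_2)^2&=h_2,\\
(b^2+p_1^2)-(b^2+p_2^2)&=h_3 .
\end{align*}
So the second equation of \eqref{eq:line} holds for these three robots, and by
symmetry for the other three.

At time $t_0$ the virtual coordinates are more than $r$ apart. The horizontal
positions relative to $\omega^*$ are $\pm(10+p_1)$, $\pm(100+p_2)$ and
$\pm(1000+z)$, which are distinct. Thus C1 holds. Conditions C2--C5 hold because
the path is an infinite straight line and the disturbances and estimation errors
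vanish. Robots $2$ and $3$ are consecutive, and
\[
y_3-y_2=900+\sin\ln t+o(1)
\]
has no limit. \hfill$\square$

\end{document}
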